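\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{Linear Equations for Blind Deconvolution and a Sieve Bootstrap\\
for Full-Rank Multivariate Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The autoregressive sieve bootstrap can fail for a multivariate linear process that is not causal and invertible, because its residuals are uncorrelated but not independent. We show that independent innovations can be found by solving linear equations. For a weakly dependent stationary process with four moments and a positive definite spectral density matrix, we give a linear system that has a square-summable solution if and only if the process is linear with a square filter satisfying $\sum j^2|B_j|^2<\infty$. Every such solution yields i.i.d.\ innovations. Their components may be dependent, and any number of them may be Gaussian. A ridge regression on the estimated system leads to a new sieve bootstrap. For nonsingular filters with $\sum|j|^\alpha|B_j|<\infty$, $\alpha>1$, and innovations with four moments, it is valid for quadratic forms and for means of smooth functions, uniformly over compact classes of processes and without an identification condition. For $\alpha>5$ and suitable tuning, an exact linear representation is recovered at the rate $n^{-1/2+3/(\alpha+1)}$. With eight moments, the bootstrap distribution of nondegenerate smooth statistics has the same accuracy.
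\end{abstract}

\section{Introduction}

The most direct way to carry the bootstrap over to a time series is to filter the data into independent pieces, resample these and filter back. The natural domain of this idea is the class of linear processes
\begin{equation}\label{lin}
X_t=\sum_{j\in\Z}B_je_{t-j},\qquad t\in\Z,
\end{equation}
where the $B_j$ are real $m\times m$ matrices and the $e_t$ are i.i.d.\ in $\R^m$. If the filter is causal and invertible, a long autoregression recovers the $e_t$. Otherwise it recovers an all-pass transform of them, which is white noise but in general dependent. Resampling it independently then distorts the moments of order higher than two.

In the univariate case the damage is limited. The autoregressive (AR) sieve bootstrap remains valid for sample autocorrelations (Kreiss, Paparoditis and Politis (2011)), and the one missing fourth-order parameter can be supplied separately (Fragkeskou and Paparoditis (2018)). For $m\ge2$ the sieve already fails for sample cross-correlations; see Jentsch and Kreiss (2010) and Meyer and Kreiss (2015). Meyer and Paparoditis (2023) stress that the univariate repair has no multivariate counterpart, so that even within the class \eqref{lin} the time domain offers essentially nothing but block resampling.

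Their own answer is a hybrid bootstrap in the frequency domain. It generates independent Wishart matrices and corrects the covariance of a given vector of integrated periodograms by subsampling. It is valid for a large class of linear and nonlinear processes with eight moments. The hybrid principle has also been developed for spatial and functional data (Bera, Nordman and Bandyopadhyay (2025), Rademacher, Kreiss and Paparoditis (2026)). These methods are built for spectral means and functions of them. They do not recover innovations and do not generate a series with the law of the data.

Recovering the $e_t$ is the problem of blind deconvolution. For $m=1$, Lii and Rosenblatt (1982) estimate the phase of the filter from a nonvanishing higher-order spectrum. They use that phases add, which has no analogue for noncommuting matrices. Multivariate methods assume a parametric model (Giannakis, Inouye and Mendel (1989), Gouri\'eroux, Monfort and Renne (2020), Velasco (2023)) or independent non-Gaussian components (Tugnait (1997), Chen and Petropulu (2001)), together with conditions on cumulants. Such conditions serve to make the representation essentially unique; see also Chan, Ho and Tong (2006). In the whole class \eqref{lin} it is not unique. Independent groups of components can be delayed separately, and an independent Gaussian part can be passed through any all-pass filter.

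We show that the problem is nevertheless linear and that uniqueness is not needed. After whitening, the unknown is a unitary transfer function $U(\lambda)$. We replace it by $A=-iU'U^*$, which up to sign is its matrix group delay, and obtain the following results.
\begin{enumerate}
\item For a weakly dependent process with four moments and a positive definite spectral density matrix, an explicit linear system in $A$ has a square-summable solution if and only if \eqref{lin} holds with $\sum j^2|B_j|^2<\infty$. \emph{Every} such solution gives i.i.d.\ innovations by means of a linear differential equation (Theorem~\ref{main}).
\item Let the filter be nonsingular at all frequencies, with $\sum|j|^\alpha|B_j|<\infty$ for some $\alpha>1$. For any innovation law with four moments, a ridge regression consistently recovers an exact representation \eqref{lin}. For $\alpha>5$ and suitable tuning, the rate is $n^{-1/2+3/(\alpha+1)}$ (Theorem~\ref{recover} and Section~\ref{choice}).
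\item For these processes, resampling the residuals is valid for all quadratic forms and for means of functions with a Lipschitz gradient. This holds uniformly over compact classes, which may contain processes arbitrarily close to Gaussian ones (Theorem~\ref{valid}). With $\alpha>5$ and eight moments, the bootstrap attains the above rate for nondegenerate smooth statistics (Theorem~\ref{rate}).
\end{enumerate}
For vector ARMA processes with roots anywhere off the unit circle the rate is $n^{-1/2+\varepsilon}$. The orders need not be known, and there is no search over root configurations. To our knowledge, no earlier deconvolution method covers all innovation laws with four moments. The bootstrap results concern processes \eqref{lin} with a square nonsingular filter only. For nonlinear processes, block and hybrid methods are still needed.

Several ingredients have precedents. Hessians of the log-characteristic function were used for source separation by Yeredor (2000). Maehara and Murota (2011) block-diagonalize finitely many matrices by computing a matrix that nearly commutes with all of them. The cepstral equation of Pan and Nikias (1988) is a scalar, third-order relative of our system. Time operators for stationary processes appear in Tj\o stheim (1976), and Lemma~\ref{floquet} is the Floquet construction behind the ladder of eigenvalues in Wannier (1960).

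Section~2 derives the linear system. Section~3 describes the bootstrap and states its properties, and Section~4 discusses the tuning parameters. All proofs are in the Appendix.

\section{Preliminaries and basic results}

We write $|\cdot|$ for the Euclidean, Frobenius or $\ell^2$ norm, and $C$ for constants. A filter $B=(B_j)$ of real $m\times m$ matrices is identified with its transfer function $B(\lambda)=\sum B_je^{-ij\lambda}$ and with the operator $(Bx)_t=\sum B_jx_{t-j}$ on $\ell^2=\ell^2(\Z;\R^m)$. Its adjoint is $B^*$. Put $\|B\|_1=\sum|B_j|$ and $\|B\|_2^2=\sum|B_j|^2$. The Banach algebras $\cW_\alpha$ and $H^1$ are defined by
\[
\sum_j(1+|j|)^\alpha|B_j|<\infty\qquad\text{and}\qquad\sum_j(1+j^2)|B_j|^2<\infty,
\]
respectively. We also use $H^1$ for vector sequences. It contains $\cW_1$ and embeds compactly in $\ell^1$. Wiener's lemma states that an element of $\cW_\alpha$, $\alpha\ge0$, possibly with complex coefficients, whose determinant vanishes nowhere has its inverse in $\cW_\alpha$ (Gr\"ochenig (2010)).

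\begin{assumption}\label{a1}
$(X_t)$ is strictly stationary with mean zero, finite fourth moments and absolutely summable fourth-order cumulants. The matrices $\Gamma(h)=EX_{t+h}X_t^\top$ satisfy $\sum|h||\Gamma(h)|<\infty$, and $f(\lambda)=(2\pi)^{-1}\sum\Gamma(h)e^{-ih\lambda}$ is positive definite for all $\lambda$.
\end{assumption}

Linearity is not assumed here. By Wiener's lemma and Cauchy's formula, $G=(2\pi f)^{-1/2}$ and $G^{-1}$ are real filters in $\cW_1$. The process $Y=GX$ is white noise with covariance matrix $I$, so $x\mapsto Y(x)=\sum x_t^\top Y_t$ is an isometry from $\ell^2$ into $L^2$.

For a complex random variable $w$ with $|w|\le1$, define the symmetric array
\begin{equation}\label{M}
M[w](s,t)=Ew\;E(Y_sY_t^\top w)-E(Y_sw)\,E(Y_tw)^\top-(Ew)^2\,1_{\{s=t\}}I,\qquad s,t\in\Z.
\end{equation}
Up to the factor $(Ew)^2$, it is the change in the covariance of $Y$ caused by weighting with $w$. Fix a sequence $\theta_1,\theta_2,\dots$ that is dense in the unit ball of $\ell^2$, with $\theta_l$ supported in $[-l,l]$, and put
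\begin{equation}\label{lists}
M_{0l}=M[e^{iY(\theta_l)}],\qquad
Q=\sum_{l\ge1}2^{-l}\sum_s\Big|\sum_tM_{0l}(s,t)Y_t\Big|^2,\qquad
M_{1l}=M[e^{iY(\theta_l)-Q}].
\end{equation}
These arrays turn independence into a commutation relation.

\begin{lemma}\label{indep}
Under Assumption~\ref{a1}, the $M_{kl}$ are Hilbert--Schmidt operators and $EQ<\infty$. For an orthogonal projection $\Pi$ of $\ell^2$, the families $\{Y(x):x\in\operatorname{ran}\Pi\}$ and $\{Y(y):y\in\ker\Pi\}$ are independent if and only if $\Pi$ commutes with $M_{kl}$ for $k=0,1$ and all $l$.
\end{lemma}

Being a projection is a nonlinear constraint. To avoid it we look for a single operator whose spectral projections are the ones we need. Let $T$ be the time operator, $(Tx)_t=tx_t$, which acts as $i\,d/d\lambda$ on Fourier transforms. Let $\cA$ be the real Hilbert space of filters with $A_{-j}=A_j^\top$ and $\|A\|_2<\infty$. For $A\in\cA$ the matrix $A(\lambda)$ is Hermitian, so the solution of
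\begin{equation}\label{ode}
V'(\lambda)=iA(\lambda)V(\lambda),\qquad V(0)=I,
\end{equation}
is unitary. Call $c\in[0,1)$ \emph{admissible} if $e^{2\pi ic}$ is not an eigenvalue of $V(2\pi)$. For such $c$, let $\Theta$ be the Hermitian matrix with eigenvalues in $(c-1,c)$ and $e^{2\pi i\Theta}=V(2\pi)$, and define
\[
W[A,c](\lambda)=V(\lambda)e^{-i\lambda\Theta}.
\]

\begin{lemma}\label{floquet}
Let $c$ be admissible for $A\in\cA$ and let $W=W[A,c]$.
\begin{enumerate}
\item[(i)] $\Theta$ is real, $W$ is a real unitary filter with $\|W\|_{H^1}\le C(1+\|A\|_2)$, and $(T+A)W=W(T+\Theta)$ on $H^1$.
\item[(ii)] If $A^{(k)}\to A$ weakly in $\cA$, then $V^{(k)}(2\pi)\to V(2\pi)$ and $\|W[A^{(k)},c]-W\|_1\to0$.
\item[(iii)] $\|W[A^{(1)},c]-W\|_1\le C\|A^{(1)}-A\|_2$ for all $A^{(1)}$ in a neighbourhood of $A$.
\item[(iv)] If $A\in\cW_{\alpha-1}$ with $\alpha\ge1$, then $W\in\cW_\alpha$.
\end{enumerate}
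\end{lemma}

We ask that the commutators $[T+A,M_{kl}]$ vanish. Entry by entry, this is the \emph{linear} system
\begin{equation}\label{system}
(s-t)M_{kl}(s,t)+\sum_{j\in\Z}\big\{A_jM_{kl}(s-j,t)-M_{kl}(s,t+j)A_j\big\}=0
\end{equation}
for $s,t\in\Z$, $k=0,1$ and $l\ge1$. The following theorem is the basis of the paper.

\begin{theorem}\label{main}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(i)] If $X$ satisfies \eqref{lin} with $B\in H^1$ and i.i.d.\ $e_t$ with mean zero and covariance matrix $I$, then $A=-iU'U^*$, where $U=GB$, belongs to $\cA$ and solves \eqref{system}.
\item[(ii)] Conversely, let $A\in\cA$ be any solution of \eqref{system}, let $c$ be admissible and let $W=W[A,c]$. Then $e=W^*Y$ is an i.i.d.\ sequence, and \eqref{lin} holds with $B=G^{-1}W\in H^1$.
\end{enumerate}
\end{theorem}

\begin{example}
For $m=1$ the solution in (i) is the derivative of the phase of $B$. For a Gaussian process all $M_{kl}$ vanish and every $A$ is a solution, in agreement with the fact that every all-pass transform of Gaussian white noise is i.i.d. In general, lack of identification appears as the null space of \eqref{system}, and by (ii) it does no harm.
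\end{example}

\begin{example}
The equations with $k=1$ cannot be dropped. Let $p_0$ be a symmetric density with variance one whose characteristic function is smooth and compactly supported. Let $e_t$ be i.i.d.\ with density $p_0(x)p_0(y)\{1+\cos\omega(x+y)\}$. For large $\omega$, the characteristic function of $e_t$ is a sum of three product functions with disjoint supports. For $Y_t=(e_{1,t},e_{2,t-1})^\top$ this gives $M_{0l}(s,t)=0$ whenever $s\ne t$. So $A=0$ solves all equations with $k=0$, although $Y$ is not i.i.d.
\end{example}

\section{The group delay sieve bootstrap (GDSB)}

\subsection{The procedure}

The procedure has three parts. Step~I whitens the observations $X_1,\dots,X_n$, Step~II solves an empirical version of \eqref{system}, and Step~III resamples the residuals. It uses truncation lags $p\ge q\ge r$ and a ridge parameter $\eta>0$. We write $\wh E$ for the average over $2p<u\le n-2p$.

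\begin{description}
\item[Step I.1] From the sample autocovariances compute $\wh f(\lambda)=(2\pi)^{-1}\sum_{|h|\le p}\wh\Gamma(h)e^{-ih\lambda}$ and $\wh G=(2\pi\wh f)^{-1/2}$. If $\wh f$ is not positive definite, put $\wh G=I$.
\item[Step I.2] Let $\wh Y_t=\sum_{|j|\le p}\wh G_jX_{t-j}$ for $p<t\le n-p$.
\item[Step II.1] For $l,|s|,|t|\le q$, compute $\wh M_{0l}(s,t)$ from \eqref{M}, replacing $E$, $Y_s$, $Y_t$ and $w$ by $\wh E$, $\wh Y_{u+s}$, $\wh Y_{u+t}$ and $\wh w_u=\exp(i\sum_v\theta_{l,v}^\top\wh Y_{u+v})$.
\item[Step II.2] Let $\wh Q_u=\sum_{l\le q}2^{-l}\sum_{|s|\le q}|\sum_{|t|\le q}\wh M_{0l}(s,t)\wh Y_{u+t}|^2$, and compute $\wh M_{1l}$ in the same way with the weights $\wh w_ue^{-\wh Q_u}$. Then set $\wh M_{kl}(s,t)=0$ unless $l\le q$ and $|s|,|t|\le r$.
\item[Step II.3] Let $\wh A$ be the minimizer over $\cA$ of
\begin{equation}\label{ridge}
\sum_{k=0}^1\sum_{l\le q}2^{-l}\big\|[T+A,\wh M_{kl}]\big\|_{\HS}^2+\eta\|A\|_2^2 .
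\end{equation}
\item[Step II.4] Solve \eqref{ode} with $\wh A$. Choose $\wh c\in\{0,1/(m+1),\dots,m/(m+1)\}$ such that $e^{2\pi i\wh c}$ is farthest from the eigenvalues of $\wh V(2\pi)$, and put $\wh W=W[\wh A,\wh c]$.
\item[Step III.1] Compute the residuals $\wh e_u=\sum_{|j|\le p}\wh W_j^\top\wh Y_{u+j}$ for $2p<u\le n-2p$, and let $\wh F$ be the empirical law of the centred residuals. Let $\wh B$ be $\wh G^{-1}\wh W$ truncated to $|j|\le p$.
\item[Step III.2] Draw $e_t^\star$ independently from $\wh F$ and put $X_t^\star=\sum_j\wh B_je^\star_{t-j}$. Recompute the statistic of interest from $X^\star_1,\dots,X^\star_n$.
\end{description}

Bootstrap quantities carry the superscript $\star$. In particular, a bootstrap statistic is centred at the parameter of the process $X^\star$.

\begin{remark}\label{rem}
(i) The criterion \eqref{ridge} is a strictly convex quadratic. Its normal operator is a banded convolution plus a term that involves only the $A_j$ with $|j|\le2r$. The convolution is inverted by a Fourier transform, and $O(m^2r)$ linear equations remain. Our results take Fourier integrals and the solution of \eqref{ode} as computed exactly.

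(ii) There are $m$ eigenvalues and $m+1$ grid points in Step~II.4. Hence the arc between $e^{2\pi i\wh c}$ and each eigenvalue has length at least $\pi/(m+1)$.
\end{remark}

\subsection{Recovery of the innovations}

\begin{assumption}\label{a2}
$X$ satisfies \eqref{lin} with $B\in\cW_\alpha$ for some $\alpha>1$ and $\det B(\lambda)\ne0$ for all $\lambda$. The law $F$ of $e_t$ has mean zero, covariance matrix $I$ and finite fourth moments.
\end{assumption}

\begin{assumption}\label{a3}
As $n\to\infty$, we have $\eta\to0$ and $\delta_n=O(\eta)$, where
\[
\delta_n=r^{1-\alpha}+r^3q^{-\alpha}+r^3q^2\big(p^{-\alpha}+pn^{-1/2}\big).
\]
\end{assumption}

Assumption~\ref{a2} implies Assumption~\ref{a1}. Let $d_k$ be the Mallows distance of order $k$. We equip the set $\mathcal P_\alpha$ of pairs $(B,F)$ satisfying Assumption~\ref{a2} with the metric $\|B-\tilde B\|_{\cW_\alpha}+d_4(F,\tilde F)$. Write \eqref{system} as $\cL A+b=0$, where
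\[
\cL A=\big(2^{-l/2}[A,M_{kl}]\big)_{k,l},\qquad b=\big(2^{-l/2}[T,M_{kl}]\big)_{k,l}
\]
are regarded as elements of a direct sum of Hilbert--Schmidt spaces. Define $\wh\cL$ and $\wh b$ in the same way from the $\wh M_{kl}$. The next two lemmas show that the system can be estimated and that it is well posed apart from its null space.

\begin{lemma}\label{est}
Under Assumptions~\ref{a2} and~\ref{a3}, $\cL$ is bounded, $\|b\|<\infty$ and $\|\wh\cL-\cL\|+\|\wh b-b\|=O_P(\delta_n)$, uniformly over compact subsets of $\mathcal P_\alpha$.
\end{lemma}

\begin{lemma}\label{gap}
Under Assumption~\ref{a2} there is $\gamma>0$ such that $\|\cL A\|\ge\gamma\|A\|_2$ for all $A\perp\ker\cL$. The solution $A^\dagger$ of \eqref{system} with the smallest norm belongs to $\cW_{\alpha-1}$.
\end{lemma}

For each grid point $c$ of Step~II.4 that is admissible for $A^\dagger$, Theorem~\ref{main} provides a representation $X=B^ce^c$ with an i.i.d.\ sequence $e^c$. These at most $m+1$ filters $B^c$ are nonrandom.

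\begin{theorem}\label{recover}
Under Assumptions~\ref{a2} and~\ref{a3}, every $B^c$ belongs to $\cW_\alpha$, the point $\wh c$ is admissible for $A^\dagger$ with probability tending to one, and
\[
\|\wh B-B^{\wh c}\|_1+\big(\wh E|\wh e_u-e_u^{\wh c}|^4\big)^{1/4}=O_P(\eta).
\]
\end{theorem}

The recovered representation need not be the one that generated the data. No method can distinguish between the two, since they describe the same process.

\subsection{Bootstrap validity}

Fix $h\ge0$ and let $\bar g_n=(n-h)^{-1}\sum_{t=1}^{n-h}g(X_t,\dots,X_{t+h})$. We consider two kinds of statistics:
\begin{enumerate}
\item[(a)] $L_n(g)=\sqrt n(\bar g_n-E\bar g_n)$, where $|\nabla g(0)|\le1$ and $\nabla g$ is Lipschitz with constant one;
\item[(b)] $\sum_{s,t=1}^n(X_s^\top a_{st}X_t-EX_s^\top a_{st}X_t)$, where the real matrices $a_{st}$ satisfy $\sum|a_{st}|^2\le1$.
\end{enumerate}
After scaling, (b) covers integrated periodograms, sample covariances at any lag and lag-window estimators with any bandwidth. For fixed $J$, let $\mathcal S_n$ be the set of all $J$-vectors of such statistics. Put $\rho((B,F),(\tilde B,\tilde F))=\|B-\tilde B\|_1+d_4(F,\tilde F)$.

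\begin{lemma}\label{transfer}
Consider two linear processes at distance $\rho$ whose filter norms $\|\cdot\|_1$ and fourth innovation moments are at most $K$. They can be coupled so that, for $n>2h$, the two versions of each statistic (a) differ by at most $C\rho$ in $L^2$, and the two values of $E\bar g_n$ by at most $C\rho$. If the innovations are centred, the $L^2$ bound also holds for (b). Here $C$ depends only on $K$, $h$ and $m$.
\end{lemma}

\begin{theorem}\label{valid}
Let $\alpha>1$, let $\mathcal C\subset\mathcal P_\alpha$ be compact and let Assumption~\ref{a3} hold. Then, for every $\varepsilon>0$,
\[
\sup_{(B,F)\in\mathcal C}P\Big(\sup_{S_n\in\mathcal S_n}d_2\big(\operatorname{law}^\star(S_n^\star),\operatorname{law}(S_n)\big)>\varepsilon\Big)\longrightarrow0 .
\]
\end{theorem}

A single process forms a compact class. So do all pairs in $\mathcal P_\alpha$ with $\|B\|_{\cW_{\alpha+\epsilon}}\le K$, $|\det B(\lambda)|\ge1/K$ and $E|e_t|^{4+\epsilon}\le K$, for given $K,\epsilon>0$. The statistics studied by Meyer and Paparoditis (2023) are a special case.

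\begin{corollary}\label{spectral}
Let Assumptions~\ref{a2} and~\ref{a3} hold. Let $I_n$ be the periodogram matrix, let $\varphi_1,\dots,\varphi_J$ be bounded measurable complex functions, and put
\[
\Lambda_n=\Big(\int_{-\pi}^\pi\varphi_j(\lambda)I_{n,a_jb_j}(\lambda)\,d\lambda\Big)_{j\le J},\qquad
\Lambda=\Big(\int_{-\pi}^\pi\varphi_j(\lambda)f_{a_jb_j}(\lambda)\,d\lambda\Big)_{j\le J}.
\]
If $\Psi$ is continuously differentiable near $\Lambda$ in the real sense, then the bounded Lipschitz distance between the law of $\sqrt n\{\Psi(\Lambda_n)-\Psi(\Lambda)\}$ and its bootstrap version tends to zero in probability.
\end{corollary}

The last result concerns accuracy for a fixed process.

\begin{theorem}\label{rate}
Let Assumption~\ref{a2} hold with $\alpha>5$ and $E|e_t|^8<\infty$, and choose
\begin{equation}\label{tune}
p=q=r=\lfloor n^{1/(2\alpha+2)}\rfloor,\qquad\eta=n^{-1/2+3/(\alpha+1)}.
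\end{equation}
Let the components of $g=(g_1,\dots,g_J)^\top$ have Lipschitz gradients, let $\mu=E\bar g_n$, and let the real function $\Psi$ be twice continuously differentiable near $\mu$. Suppose that $\liminf_n\operatorname{Var}L_n(\nabla\Psi(\mu)^\top g)>0$. Then $R_n=\sqrt n\{\Psi(\bar g_n)-\Psi(\mu)\}$ satisfies
\[
\sup_x\big|P^\star(R_n^\star\le x)-P(R_n\le x)\big|=O_P\big(n^{-1/2+3/(\alpha+1)}\big).
\]
\end{theorem}

This includes estimators of cross-correlations. For comparison, the moving block bootstrap with an optimal block length typically estimates the variance of such a statistic with an error of order $n^{-1/3}$ (Hall, Horowitz and Jing (1995)).

\section{Choice of the GDSB parameters}\label{choice}

Consistency requires no knowledge of $\alpha$. The choice $r=\lfloor n^{1/40}\rfloor$, $q=r^3$, $p=r^9$ gives $\delta_n=O(r^{1-\alpha}+n^{-1/20})$. So Assumption~\ref{a3} holds with $\eta=1/\log n$ for every $\alpha>1$.

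For $\alpha>5$ one lag suffices. Under \eqref{tune} we have $\delta_n=O(p^{5-\alpha}+p^6n^{-1/2})=O(\eta)$. If the coefficients decay geometrically, as they do for vector ARMA processes without roots on the unit circle, any $\alpha$ may be used. The rate in Theorems~\ref{recover} and~\ref{rate} is then $n^{-1/2+\varepsilon}$ for any prescribed $\varepsilon>0$.

These choices come from crude bounds and are not meant as rules for a given sample size. We have not studied data-driven choices or finite sample performance.

\section{Appendix: Proofs}

\noindent{\sc Proof of Lemma~\ref{indep}:}
Since $Y$ is white with summable fourth cumulants, $\operatorname{Var}(\sum Y_s^\top a_{st}Y_t)\le C\sum|a_{st}|^2$ for finite arrays $a$. By duality, the array $E\{(Y_sY_t^\top-1_{\{s=t\}}I)w\}$ has Hilbert--Schmidt norm at most $C\|w\|_{L^2}$. By Bessel's inequality, the sequence $E(Y_sw)$ has $\ell^2$ norm at most $\|w\|_{L^2}$. Hence
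\begin{equation}\label{cont}
\|M[w]\|_{\HS}\le C,\qquad\|M[w]-M[\tilde w]\|_{\HS}\le C\|w-\tilde w\|_{L^2}.
\end{equation}
So $N=\sum_l2^{-l}\operatorname{Re}(M_{0l}^*M_{0l})$ is a nonnegative trace class operator, and $EQ=\operatorname{tr}N<\infty$. The map $xy^\top\mapsto Y(x)Y(y)$ extends linearly and continuously from the trace class into $L^1$, and it sends $N$ to $Q$. Thus $Q=\sum_j\nu_jY(z_j)^2$ for every orthonormal eigenbasis $(z_j)$ of $N$ with eigenvalues $\nu_j$.

Let $\mathcal F_1$ and $\mathcal F_2$ be the completed $\sigma$-fields generated by the two families. If $\Pi$ commutes with all $M_{0l}$, it commutes with $N$, and each $z_j$ can be taken in $\operatorname{ran}\Pi$ or in $\ker\Pi$. In that case
\begin{equation}\label{split}
Q=Q_1+Q_2,\qquad Q_a\ge0\text{ is $\mathcal F_a$-measurable}.
\end{equation}

Suppose that $\mathcal F_1$ and $\mathcal F_2$ are independent. If $w=w_1w_2$ with bounded $\mathcal F_a$-measurable factors, then all expectations in \eqref{M} factorize, and $x^\top M[w]y=0$ for $x\in\operatorname{ran}\Pi$, $y\in\ker\Pi$. By symmetry, $M[w]$ commutes with $\Pi$. This applies to $M_{0l}$, and then by \eqref{split} to $M_{1l}$.

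Conversely, suppose that $\Pi$ commutes with all $M_{kl}$. By \eqref{cont} it commutes with $M[e^{iY(\theta)-kQ}]$ for all $|\theta|\le1$ and $k=0,1$. Let $\tilde P$ be the probability measure with $P$-density proportional to $e^{-Q}$. We claim that each $Y(z_j)$ has all exponential moments under $\tilde P$. If $\nu_j>0$, this follows from $Y(z_j)^2\le Q/\nu_j$. If $\nu_j=0$, then $M_{0l}z_j=0$ for all $l$, so $z_j^\top M[e^{iuY(z_j)}]z_j=0$ for $|u|\le1$. For the characteristic function $\phi$ of $Y(z_j)$ this reads $\phi\phi''-(\phi')^2=-\phi^2$. Hence $\phi(u)=e^{-u^2/2}$ near zero. So under $P$ the variable $Y(z_j)$ has the normal moments and is therefore normal. The claim follows because the density of $\tilde P$ is bounded.

Let $x\in\operatorname{ran}\Pi$ and $y\in\ker\Pi$ be finite linear combinations of the $z_j$. By the claim, $\psi(u,v)=\tilde Ee^{iuY(x)+ivY(y)}$ is entire. The identity $x^\top M[e^{iY(ux+vy)-Q}]y=0$ says that $\partial_u\partial_v\log\psi=0$ near the origin. Thus $\psi(u,v)=\psi(u,0)\psi(0,v)$ near the origin, and hence everywhere. Since the $Y(z_j)$ generate the two $\sigma$-fields, these are independent under $\tilde P$. By \eqref{split}, $dP/d\tilde P$ is proportional to $e^{Q_1}e^{Q_2}$, so they are independent under $P$ as well. \hfill$\square$

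\medskip\noindent{\sc Proof of Lemma~\ref{floquet}:}
(i) Let $\Omega=V(2\pi)$. Since $A$ is periodic and $A(-\lambda)=\overline{A(\lambda)}$, uniqueness for \eqref{ode} gives $V(\lambda+2\pi)=V(\lambda)\Omega$ and $V(-\lambda)=\overline{V(\lambda)}$, where the bar is entrywise conjugation. At $\lambda=-\pi$ we obtain $\Omega=V(\pi)^\top V(\pi)$, which is symmetric. The Hermitian matrix $\Theta$ is a polynomial in $\Omega$, hence symmetric and real. It follows that $W$ is unitary and periodic with $W(-\lambda)=\overline{W(\lambda)}$, so its coefficients are real. Moreover,
\begin{equation}\label{Wprime}
W'=i(AW-W\Theta).
\end{equation}
This gives the $H^1$ bound and the identity $i(Wx)'+AWx=W(ix'+\Theta x)$.

(ii) The $V^{(k)}$ are unitary with derivatives bounded in $L^2[0,2\pi]$, so they are precompact under uniform convergence. Every limit satisfies $V(\lambda)=I+i\int_0^\lambda AV$. Hence $V^{(k)}\to V$ uniformly, $c$ is eventually admissible and $\Theta^{(k)}\to\Theta$. The $W[A^{(k)},c]$ converge uniformly and are bounded in $H^1$, so they converge in $\ell^1$.

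(iii) From $(V^*V^{(1)})'=iV^*(A^{(1)}-A)V^{(1)}$ we get $\sup_{[0,2\pi]}|V^{(1)}-V|\le C\|A^{(1)}-A\|_2$. The chosen branch of the matrix logarithm is analytic near $\Omega$, so the same bound holds for $\Theta$, and uniformly for $W$. By \eqref{Wprime} it holds for $W$ in $H^1$, and hence in $\ell^1$.

(iv) If $W\in\cW_\beta$ with $0\le\beta\le\alpha-1$, then \eqref{Wprime} gives $W\in\cW_{\beta+1}$. Start from $\beta=0$ and iterate. \hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{main}:}
The operator $T+A$ is bounded from $H^1$ to $\ell^2$. Therefore \eqref{system} is equivalent to
\begin{equation}\label{weak}
((T+A)x)^\top M_{kl}\,y=x^\top M_{kl}(T+A)y\qquad\text{for all }x,y\in H^1\text{ and all }k,l.
\end{equation}
Let $1_t$ denote the projection of $\ell^2$ onto the block with index $t$.

(i) We have $UU^*=G\,2\pi f\,G=I$ and $U\in H^1$. So $A\in\cA$, $(T+A)U=UT$ on $H^1$, and $e=U^*Y$. By Lemma~\ref{indep} every $U1_tU^*$ commutes with $M_{kl}$. Thus $U^*M_{kl}U$ is block diagonal and commutes with $T$. This is \eqref{weak}, because $U$ maps $H^1$ onto itself.

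(ii) Put $D=W^*M_{kl}W$, and take columns of $W$ for $x$ and $y$ in \eqref{weak}. Lemma~\ref{floquet}(i) gives
\[
(s-t)D(s,t)+\Theta D(s,t)-D(s,t)\Theta=0 .
\]
The eigenvalues of the map $Z\mapsto\Theta Z-Z\Theta$ are differences of eigenvalues of $\Theta$, so they lie in $(-1,1)$. Hence $D(s,t)=0$ for $s\ne t$, and every $W1_tW^*$ commutes with all $M_{kl}$. By Lemma~\ref{indep}, each $e_t$ is independent of $(e_s)_{s\ne t}$. The $e_t$ are therefore mutually independent, and they are identically distributed by stationarity. Finally, $X=G^{-1}Y=G^{-1}We$. \hfill$\square$

\medskip
The remaining proofs use the following variance bound. Let $Z_u=z((e_{u+j})_{j\in\Z})\in L^2$ with i.i.d.\ $e_j$. Suppose that, for every $j$, the variable $Z_0$ is within $\kappa_j$ in $L^2$ of a variable that does not depend on $e_j$. The Efron--Stein inequality and Young's inequality give
\begin{equation}\label{ES}
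\operatorname{Var}\Big(\sum_{u=1}^nZ_u\Big)\le\sum_j\Big(\sum_{u=1}^n\kappa_{j-u}\Big)^2\le n\Big(\sum_j\kappa_j\Big)^2 .
\end{equation}
We write $\en{Z}_k=(n^{-1}\sum_t|Z_t|^k)^{1/k}$, with the sum over those $t\in\{1,\dots,n\}$ for which $Z_t$ is defined. Note that $p=o(\sqrt n)$ under Assumption~\ref{a3}.

\medskip\noindent{\sc Proof of Lemma~\ref{est}:}
Represent $G^{\pm1}$ by Cauchy integrals of $(zI-2\pi f)^{-1}$ over a contour in the right half-plane. By Wiener's lemma and continuity of inversion, the resolvents, $G^{\pm1}$ and $U=GB$ depend continuously on $B$ in $\cW_\alpha$. All constants below are therefore uniform over compact sets.

\emph{Decay of the arrays.} By the proof of Theorem~\ref{main}(i), $M_{kl}=UD_{kl}U^*$, where $D_{kl}$ is block diagonal with blocks $D_{kl,t}$. Put $\vartheta=U^*\theta_l$ and $N_t=\sum_l2^{-l}\operatorname{Re}(D_{0l,t}^*D_{0l,t})$. The weight defining $M_{kl}$ is $w=\prod_t\omega_t$ with $\omega_t=\exp(i\vartheta_t^\top e_t-k\,e_t^\top N_te_t)$. Hence
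\[
D_{kl,t}=\Big(\prod_{s\ne t}E\omega_s\Big)^2\big\{E\omega_t\,E(e_te_t^\top\omega_t)-E(e_t\omega_t)E(e_t\omega_t)^\top-(E\omega_t)^2I\big\}.
\]
The expression in braces vanishes for $\omega_t=1$, and $|\omega_t-1|\le|\vartheta_t||e_t|+k|N_t||e_t|^2$. So $|D_{kl,t}|\le C(|\vartheta_t|+k|N_t|)$. We have $|\vartheta_t|\le1$ and $\sum_t(1+|t|)^\alpha|\vartheta_t|\le Cl^{\alpha+1}$. The case $k=0$ then shows that $\sum_t(1+|t|)^\alpha|N_t|\le C$. Since $U\in\cW_\alpha$, it follows for $k=0,1$ that
\begin{equation}\label{tail}
\sum_{s,t}(1+|s|+|t|)^\alpha|M_{kl}(s,t)|\le Cl^{\alpha+1}.
\end{equation}

\emph{Sampling error.} Let $w_u$ and $Q_u$ be the time shifts of $w$ and $Q$ by $u$. Let $Z_u$ be one of $w_u$, $Y_{u+s}w_u$ and $Y_{u+s}Y_{u+t}^\top w_u$. Set $e_j=0$ in $Z_0$, first in the factors $Y$ and then in $w$. The first change has $L^2$ norm at most $C(|U_{s-j}|+|U_{t-j}|)$. In the second change the remaining factors are independent of $\omega_j$, so its norm is at most $C\|\omega_j-1\|_{L^2}\le C(|\vartheta_j|+|N_j|)$. By \eqref{ES},
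\begin{equation}\label{samp}
\|\wh EZ_u-EZ_0\|_{L^2}\le Cl\,n^{-1/2}\qquad\text{for all }s,t,k,l.
\end{equation}

\emph{Whitening.} In the same way $\|\wh\Gamma(h)-\Gamma(h)\|_{L^2}\le Cn^{-1/2}$. So $\|\wh f-f\|_1=O_P(\varepsilon_0)$, where $\varepsilon_0=p^{-\alpha}+pn^{-1/2}$. A Neumann series for the resolvents and Minkowski's inequality give
\begin{equation}\label{white}
\|\wh G-G\|_1+\|\wh G^{-1}-G^{-1}\|_1+\en{\wh Y-Y}_4=O_P(\varepsilon_0).
\end{equation}
By the Cauchy--Schwarz inequality, replacing $Y$ and $w_u$ by $\wh Y$ and any weights $\tilde w_u$ with $|\tilde w_u|\le1$ changes each average $\wh EZ_u$ with $|s|,|t|\le q$ by at most
\begin{equation}\label{plug}
O_P(1)\big(\varepsilon_0+\en{\tilde w-w}_2\big).
\end{equation}
The factor $O_P(1)$ does not depend on $s,t,k,l$ or $\tilde w$.

\emph{The two lists.} For $k=0$ we have $\en{\wh w-w}_2\le Cl\,\en{\wh Y-Y}_2$. Extend the arrays of Step~II.1 by zero. Then \eqref{tail}--\eqref{plug} give
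\[
\sum_l2^{-l/2}\sum_{s,t}|\wh M_{0l}(s,t)-M_{0l}(s,t)|=O_P(\varepsilon_1),\qquad\varepsilon_1=q^2\varepsilon_0+q^{-\alpha}.
\]
By the triangle inequality,
\begin{equation}\label{Qdiff}
\big|\wh Q_u^{1/2}-Q_u^{1/2}\big|\le\sum_l2^{-l/2}\sum_{s,t}\big|\wh M_{0l}(s,t)\wh Y_{u+t}-M_{0l}(s,t)Y_{u+t}\big| .
\end{equation}
The right side has norm $\en{\cdot}_2$ of order $O_P(\varepsilon_1)$. For the terms with $l,|s|,|t|\le q$ this follows from the preceding display and \eqref{white}. The other terms have nonrandom coefficients and are covered by \eqref{tail}. As $x\mapsto e^{-x^2}$ is Lipschitz, the weights for $k=1$ have an error of at most $l\,O_P(\varepsilon_1)$. After the truncation at $r$ in Step~II.2, \eqref{tail}, \eqref{samp} and \eqref{plug} yield
\begin{equation}\label{norm}
\sum_{k,l}2^{-l/2}\sum_{s,t}(1+|s-t|)\,|\wh M_{kl}(s,t)-M_{kl}(s,t)|=O_P(r^3\varepsilon_1+r^{1-\alpha})=O_P(\delta_n).
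\end{equation}
Every array $M$ satisfies $\|[A,M]\|_{\HS}\le2\|A\|_2\sum|M(s,t)|$ and $\|[T,M]\|_{\HS}\le\sum|s-t||M(s,t)|$. The lemma now follows from \eqref{tail} and \eqref{norm}. \hfill$\square$

\medskip\noindent{\sc Proof of Lemma~\ref{gap}:}
The map $A\mapsto\tilde A=U^*AU$ is an isometry of $\cA$ onto itself, and $[A,M_{kl}]=U[\tilde A,D_{kl}]U^*$. Hence
\[
\|\cL A\|^2=\sum_j\beta_j(\tilde A_j),\qquad\beta_j(a)=\sum_{k,l,t}2^{-l}|aD_{kl,t}-D_{kl,t+j}\,a|^2 .
\]
Each $\beta_j$ is a nonnegative quadratic form on the real $m\times m$ matrices, and $\beta_{-j}(a^\top)=\beta_j(a)$. So the orthogonal projection onto $\ker\cL$ acts by projecting each $\tilde A_j$ onto $\ker\beta_j$.

Let $\mathcal N$ be the space of matrices $a$ with $aD_{kl,t}=D_{kl,t}\,a=0$ for all $k,l,t$. It is contained in every $\ker\beta_j$. Shifts of a square-summable sequence tend weakly to zero, so
\[
\beta_j(a)\longrightarrow\sum_{k,l,t}2^{-l}\big(|aD_{kl,t}|^2+|D_{kl,t}\,a|^2\big)\qquad\text{as }|j|\to\infty .
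\]
The limit is positive definite on $\mathcal N^\perp$. The positive eigenvalues of the $\beta_j$ are therefore bounded away from zero for large $|j|$, and only finitely many other $j$ remain. This gives $\gamma$.

The solution $A^0=-iU'U^*$ lies in $\cW_{\alpha-1}$, and $A^\dagger$ is its projection onto $(\ker\cL)^\perp$. Thus $|\tilde A_j^\dagger|\le|\tilde A_j^0|$ for all $j$, and $A^\dagger\in\cW_{\alpha-1}$. \hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{recover}:}
Write $\Delta=\wh A-A^\dagger=\Delta_0+\Delta_1$ with $\Delta_0\in\ker\cL$ and $\Delta_1\perp\ker\cL$. Put $\zeta=\wh\cL A^\dagger+\wh b$, $d=\|\wh\cL-\cL\|$ and $x=\|\wh\cL\Delta\|$. By Lemma~\ref{est}, $\|\zeta\|+d=O_P(\eta)$. The normal equations for \eqref{ridge} are
\begin{equation}\label{normal}
\operatorname{Re}\langle\wh\cL\Delta+\zeta,\wh\cL Z\rangle+\eta\langle A^\dagger+\Delta,Z\rangle=0,\qquad Z\in\cA .
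\end{equation}
Lemma~\ref{gap} gives $\gamma\|\Delta_1\|_2\le x+d\|\Delta\|_2$. Taking $Z=\Delta$ and using $A^\dagger\perp\Delta_0$, we find
\[
x^2+\eta\|\Delta\|_2^2\le\|\zeta\|x+\eta\gamma^{-1}\|A^\dagger\|_2\,(x+d\|\Delta\|_2).
\]
Hence $x=O_P(\eta)$ and $\|\Delta\|_2=O_P(\eta^{1/2})$, and therefore $\|\Delta_1\|_2=O_P(\eta)$. Taking $Z=\Delta_0$ in \eqref{normal} gives $\eta\|\Delta_0\|_2^2\le(x+\|\zeta\|)\,d\,\|\Delta_0\|_2$. Together these bounds show that $\|\wh A-A^\dagger\|_2=O_P(\eta)$.

By Lemma~\ref{floquet}(ii) and Remark~\ref{rem}(ii), $\wh c$ is admissible for $A^\dagger$ with probability tending to one. By Lemma~\ref{floquet}(iii), $\|\wh W-W[A^\dagger,\wh c]\|_1=O_P(\eta)$. By Lemmas~\ref{gap} and~\ref{floquet}(iv), the finitely many filters $W[A^\dagger,c]$ and $B^c$ belong to $\cW_\alpha$.

For any nonrandom filter $W\in\ell^1$,
\[
\wh e_u-(W^*Y)_u=\sum_{|j|\le p}\wh W_j^\top(\wh Y-Y)_{u+j}+\sum_{|j|\le p}(\wh W-W)_j^\top Y_{u+j}-\sum_{|j|>p}W_j^\top Y_{u+j},
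\]
and consequently
\begin{equation}\label{resid}
\en{\wh e-W^*Y}_4\le\|\wh W\|_1\en{\wh Y-Y}_4+\|\wh W-W\|_1\en{Y}_4+O_P\Big(\sum_{|j|>p}|W_j|\Big).
\end{equation}
Apply this to $W=W[A^\dagger,c]$ on the event $\{\wh c=c\}$. By \eqref{white} the right side is $O_P(\eta)$. The bound for $\wh B$ follows from \eqref{white} and $\sum_{|j|>p}|B_j^c|=O(p^{-\alpha})$. \hfill$\square$

\medskip\noindent{\sc Proof of Lemma~\ref{transfer}:}
Take i.i.d.\ pairs $(e_t,\tilde e_t)$ with $\|e_t-\tilde e_t\|_{L^4}=d_4(F,\tilde F)$. Then $X-\tilde X=(B-\tilde B)e+\tilde B(e-\tilde e)$ and $\|X_t-\tilde X_t\|_{L^4}\le C\rho$. This gives the bound for the means.

For (a) we may stack $h+1$ observations and take $h=0$, since the argument does not need square filters. Let $Z_t=g(X_t)-g(\tilde X_t)$, $\xi=B_{-j}e_j$ and $\tilde\xi=\tilde B_{-j}\tilde e_j$. Setting $e_j=\tilde e_j=0$ changes $Z_0$ by
\[
\int_0^1\big\{\nabla g(X_0-v\xi)^\top\xi-\nabla g(\tilde X_0-v\tilde\xi)^\top\tilde\xi\big\}\,dv .
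\]
In absolute value this is at most $(1+|X_0|+|\xi|)|\xi-\tilde\xi|+(|X_0-\tilde X_0|+|\xi-\tilde\xi|)|\tilde\xi|$. Its $L^2$ norm is therefore at most $C(|B_{-j}-\tilde B_{-j}|+\rho|\tilde B_{-j}|)$. These bounds sum to at most $C\rho$, and \eqref{ES} applies.

For (b), write $X^\top aX-\tilde X^\top a\tilde X=(X-\tilde X)^\top aX+\tilde X^\top a(X-\tilde X)$. This is a sum of four terms of the form $\sum_{s,t}\xi_s^\top c_{st}\chi_t$, where the pairs $(\xi_t,\chi_t)$ are i.i.d.\ and centred, and $c=K_1^*aK_2$ for two filters $K_1,K_2$. Separating $s=t$ from $s\ne t$ bounds the variance of such a term by
\[
2\|c\|_{\HS}^2\|\xi_0\|_{L^4}^2\|\chi_0\|_{L^4}^2\le2\big(\|K_1\|_1\|K_2\|_1\|\xi_0\|_{L^4}\|\chi_0\|_{L^4}\big)^2 .
\]
In each term one of the four factors is at most $\rho$ and the others are bounded. \hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{valid}:}
The constant in Lemma~\ref{gap} is not uniform, so we argue by compactness. It suffices to treat subsequences along which the $n$th sample is generated by $(B^{(n)},F^{(n)})\to(B,F)$ in $\mathcal P_\alpha$. Quantities without a superscript refer to the limit process. Couple the innovations as in Lemma~\ref{transfer}. Then $Y_t^{(n)}\to Y_t$ in $L^4$, and \eqref{white} gives
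\[
\|\wh G^{-1}-G^{-1}\|_1+\en{\wh Y-Y}_4=o_P(1).
\]
The arrays $M_{0l}^{(n)}$ converge entrywise to $M_{0l}$. By \eqref{tail} and $\alpha>1$, they converge in the norm used in \eqref{norm}. As in \eqref{Qdiff}, $(Q^{(n)})^{1/2}\to Q^{1/2}$ in $L^2$, so the $M_{1l}^{(n)}$ converge in the same way. With Lemma~\ref{est} we obtain $\|\wh\cL-\cL\|+\|\wh b-b\|=o_P(1)$.

For the $n$th process, the solution in Theorem~\ref{main}(i) has a norm bounded in $n$. The value of \eqref{ridge} at that solution is at most $O_P(\delta_n^2)+C\eta$. So there is a constant $K$ such that
\begin{equation}\label{approx}
P(\|\wh A\|_2\le K)\to1,\qquad\|\cL\wh A+b\|=o_P(1).
\end{equation}
Let $\mathcal K$ be the set of filters $W[A,c]$ for which $\cL A+b=0$, $\|A\|_2\le K$, and $c$ is a grid point with the separation of Remark~\ref{rem}(ii). Consider any sequence $(A^{(k)},c_k)$ with this separation, $\|A^{(k)}\|_2\le K$ and $\cL A^{(k)}+b\to0$. Along a subsequence, $c_k$ is constant and $A^{(k)}$ converges weakly to a solution. By Lemma~\ref{floquet}(ii), $W[A^{(k)},c_k]$ then converges in $\ell^1$ to an element of $\mathcal K$. This shows that $\mathcal K$ is compact in $\ell^1$. Together with \eqref{approx}, it also shows that the $\ell^1$ distance from $\wh W$ to $\mathcal K$ is $o_P(1)$.

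Fix $\epsilon>0$ and a finite $\epsilon$-net $\{W^a\}$ in $\mathcal K$. By Theorem~\ref{main}(ii), $(W^a)^*Y$ is i.i.d.\ with some law $F^a$, and $(G^{-1}W^a,F^a)$ represents the limit process. By the law of large numbers, the centred empirical law of $(W^a)^*Y$ tends to $F^a$ in $d_4$, in probability. Also $\en{Y}_4^4\to E|Y_0|^4$ by the ergodic theorem. Hence \eqref{resid} gives
\[
\min_a\rho\big((\wh B,\wh F),(G^{-1}W^a,F^a)\big)\le C\epsilon+o_P(1),
\]
with $C$ independent of $\epsilon$. Apply Lemma~\ref{transfer} to the minimizing pair, and again to $(B^{(n)},F^{(n)})$ and $(B,F)$. Its constant is independent of $\epsilon$ because $\mathcal K$ is bounded. Since $(G^{-1}W^a,F^a)$ and $(B,F)$ give the same process, the supremum over $\mathcal S_n$ is at most $C\epsilon+o_P(1)$. As $\epsilon$ was arbitrary, the proof is complete. \hfill$\square$

\medskip\noindent{\sc Proof of Corollary~\ref{spectral}:}
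By Parseval's identity, the real and imaginary parts of $\sqrt n(\Lambda_n-E\Lambda_n)$ are bounded multiples of statistics (b). They have bounded variances, and Theorem~\ref{valid} applies to them. Further, $\sqrt n|E\Lambda_n-\Lambda|\le Cn^{-1/2}\sum|h||\Gamma(h)|\to0$. For the bootstrap process this bound is $O_P(pn^{-1/2})=o_P(1)$. By Theorem~\ref{recover}, the spectral density of $X^\star$ converges uniformly to $f$ in probability, so $\Lambda^\star\to\Lambda$ in probability. The delta method gives the assertion. \hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{rate}:}
Note that $\eta\asymp p^6n^{-1/2}\asymp p^{5-\alpha}$. We work on each of the finitely many events $\{\wh c=c\}$.

\emph{Means and covariances.} Let $B^\circ$ be $B^c$ truncated to $|j|\le p$. Let $F^c$ be the law of $e_0^c$, and let $F_n$ be the empirical law of $e^c_u$, $2p<u\le n-2p$. By Theorem~\ref{recover},
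\[
\rho\big((\wh B,\wh F),(B^\circ,F_n)\big)=O_P(\eta),\qquad\rho\big((B^\circ,F^c),(B^c,F^c)\big)=O(p^{-\alpha}).
\]
Lemma~\ref{transfer} covers these two comparisons. It remains to compare $(B^\circ,F_n)$ with $(B^\circ,F^c)$.

For the filter $B^\circ$, the covariance matrix of $L_n(g)$ is a sum of $O(p)$ autocovariances of $g(X_t,\dots,X_{t+h})$ with bounded weights. Under $F_n$, each first and second moment involved is a $V$-statistic of degree $d=O(p)$ in the $e_u^c$. By Minkowski's inequality and the eighth moments, its kernel is bounded in $L^2$, even if some arguments coincide. Expand the mean squared error as an average over $2d$ indices. A term vanishes if all indices are distinct, and the other terms have a proportion $O(d^2/n)$. So each moment has an $L^2$ error of $O(pn^{-1/2})$, uniformly in the lag, and the covariance matrix has an error of $O_P(p^2n^{-1/2})$. Altogether,
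\begin{equation}\label{mom}
|\mu^\star-\mu|+\big|\operatorname{Cov}^\star L_n^\star(g)-\operatorname{Cov}L_n(g)\big|=O_P(\eta).
\end{equation}

\emph{Normal approximation.} We use Theorem~2.6 of Chen and Shao (2004): if a sum of centred $k$-dependent variables $\xi_t$ has variance one, its Kolmogorov distance from $N(0,1)$ is at most $75(10k+1)^2\sum E|\xi_t|^3$. Let $\tilde g$ be a bounded linear combination of the $g_j$ for which $\operatorname{Var}L_n(\tilde g)$ is bounded away from zero.

The summands of $L_n^\star(\tilde g)$ are $(2p+h)$-dependent. The variables $\tilde g(X_t^\star,\dots,X_{t+h}^\star)$ have third absolute moments $O_P(1)$, because $\en{\wh e}_6\le\|\wh W\|_1\|\wh G\|_1\en{X}_6=O_P(1)$. So $L_n^\star(\tilde g)$ is within Kolmogorov distance $O_P(p^2n^{-1/2})$ of the centred normal law with the same variance.

For the true process, truncate $B$ at $p^2$. By Lemma~\ref{transfer} this changes $L_n(\tilde g)$ by $O(p^{-2\alpha})$ in $L^2$. The same theorem and Chebyshev's inequality then bound the corresponding distance by $O(p^4n^{-1/2}+p^{-4\alpha/3})=O(\eta)$.

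\emph{Linearization.} Let $g_0=\nabla\Psi(\mu)^\top g$. The variances of the $L_n(g_j)$ are bounded by \eqref{ES}. So, for a large constant $K$, the normal approximation applies to $g_0$ and to every $g_j+Kg_0$. Therefore $P(|L_n(g)|>\log n)=O(\eta)$ and $P^\star(|L_n^\star(g)|>\log n)=O_P(\eta)$. Outside these events, Taylor's formula shows that $R_n$ differs from $\nabla\Psi(\mu)^\top L_n(g)$, and $R_n^\star$ from $\nabla\Psi(\mu^\star)^\top L_n^\star(g)$, by at most $Cn^{-1/2}\log^2n=O(\eta)$. Both linear statistics are within $O_P(\eta)$ of centred normal laws. By \eqref{mom}, the two variances differ by $O_P(\eta)$, and with probability tending to one both are bounded away from zero. This proves the theorem. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bera, S., Nordman, D.J. and Bandyopadhyay, S. (2025). Frequency domain resampling for gridded spatial data. arXiv:2504.19337.

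Chan, K.-S., Ho, L.-H. and Tong, H. (2006). A note on time-reversibility of multivariate linear processes. \emph{Biometrika} 93.

Chen, B. and Petropulu, A.P. (2001). Frequency domain blind MIMO system identification based on second- and higher order statistics. \emph{IEEE Trans. Signal Process.} 49.

Chen, L.H.Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32.

Fragkeskou, M. and Paparoditis, E. (2018). Extending the range of validity of the autoregressive (sieve) bootstrap. \emph{J. Time Series Anal.} 39.

Giannakis, G.B., Inouye, Y. and Mendel, J.M. (1989). Cumulant based identification of multichannel moving-average models. \emph{IEEE Trans. Automat. Control} 34.

Gouri\'eroux, C., Monfort, A. and Renne, J.-P. (2020). Identification and estimation in non-fundamental structural VARMA models. \emph{Rev. Econ. Stud.} 87.

Gr\"ochenig, K. (2010). Wiener's lemma: theme and variations. In \emph{Four Short Courses on Harmonic Analysis}. Birkh\"auser.

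Hall, P., Horowitz, J.L. and Jing, B.-Y. (1995). On blocking rules for the bootstrap with dependent data. \emph{Biometrika} 82.

Jentsch, C. and Kreiss, J.-P. (2010). The multiple hybrid bootstrap: resampling multivariate linear processes. \emph{J. Multivariate Anal.} 101.

Kreiss, J.-P., Paparoditis, E. and Politis, D.N. (2011). On the range of validity of the autoregressive sieve bootstrap. \emph{Ann. Statist.} 39.

Lii, K.S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. \emph{Ann. Statist.} 10.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.} 32.

Meyer, M. and Kreiss, J.-P. (2015). On the vector autoregressive sieve bootstrap. \emph{J. Time Series Anal.} 36.

Meyer, M. and Paparoditis, E. (2023). A frequency domain bootstrap for general multivariate stationary processes. \emph{Bernoulli} 29. Preprint on arXiv, February 2021.

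Pan, R. and Nikias, C.L. (1988). The complex cepstrum of higher order cumulants and nonminimum phase system identification. \emph{IEEE Trans. Acoust. Speech Signal Process.} 36.

Rademacher, D., Kreiss, J.-P. and Paparoditis, E. (2026). Frequency domain bootstrap for functional time series. arXiv:2608.25765.

Tj\o stheim, D. (1976). A commutation relation for wide sense stationary processes. \emph{SIAM J. Appl. Math.} 30.

Tugnait, J.K. (1997). Identification and deconvolution of multichannel linear non-Gaussian processes using higher order statistics and inverse filter criteria. \emph{IEEE Trans. Signal Process.} 45.

Velasco, C. (2023). Identification and estimation of structural VARMA models using higher order dynamics. \emph{J. Bus. Econom. Statist.} 41. arXiv:2009.04428.

Wannier, G.H. (1960). Wave functions and effective Hamiltonian for Bloch electrons in an electric field. \emph{Phys. Rev.} 117.

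Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Process.} 80.
\par}

\end{document}
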